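# Expectation Propagation with Polylogarithmically Many Variance Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Propagation (EP) is among the most accurate ways to fit a Gaussian to the posterior of a generalized linear model or a Gaussian process classifier. Its cost is dominated by the computation of Gaussian marginal variances. Seeger and Nickisch (2011) set the goal of minimizing the number of these computations while keeping provable convergence, but neither their method nor earlier ones come with a bound on this number. We design an algorithm that needs only $O(\log\frac n\varepsilon\cdot\log\frac{n\log(e\kappa)}{\varepsilon})$ rounds to reach the EP fixed point, for every model with a Gaussian prior and $n$ log-concave scalar sites. A round consists of one variance computation and one convex problem of the same form as MAP estimation. The bound does not depend on the dimension, is doubly logarithmic in the condition number $\kappa$, and allows nonsmooth sites and hard constraints. The method matches leverage scores instead of variances, and its analysis rests on a sharp curvature inequality for tilted distributions. We also prove that it tolerates small relative errors in the variances, so they can be estimated by sampling.

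## 1 Introduction

Many Bayesian models combine a Gaussian prior with factors, called sites, that each depend on one linear function of the unknown. After an affine change of variables, the posterior is

$$
p(x)\propto \exp\Big(-\frac12\|x\|^2-\sum_{i=1}^n\ell_i(a_i^\top x)\Big),\qquad x\in\mathbb R^d. \tag{1}
$$

We are interested in convex losses $\ell_i$. Examples are probit, logistic and Poisson regression, Gaussian process classification, Laplace potentials, and Gaussians restricted to polyhedra. Expectation Propagation (Opper and Winther, 2000; Minka, 2001) replaces each site by a Gaussian one, chosen to satisfy a system of moment conditions. The resulting approximation is often remarkably accurate (Kuss and Rasmussen, 2005).

**Variances as the bottleneck.** The moment conditions involve the variances of all $a_i^\top x$ under the current Gaussian. Means require one linear system, while variances require essentially a matrix inverse. Sequential EP and parallel EP (van Gerven et al., 2010) pay this price in every sweep. For Gaussian process classification a sweep costs $O(n^3)$ operations (Rasmussen and Williams, 2006), and there is no guarantee on the number of sweeps. In the large-data limit EP behaves like Newton's method and can diverge from a poor starting point (Dehaene and Barthelmé, 2018).

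**Convergent algorithms.** Double-loop methods (Heskes and Zoeter, 2002; Opper and Winther, 2005) converge to a stationary point of the EP energy, but they recompute variances inside the inner loop. The closest work to ours is that of Seeger and Nickisch (2011), who solve penalized least squares problems between variance computations. Their fast steps work well empirically. Their convergence proof, however, falls back on the slow double loop and gives no rate. This leaves a basic question: *how many variance computations does EP need?*

**Approximate variances.** In large models the variances can only be estimated, for example by the Lanczos method or by sampling (Papandreou and Yuille, 2011). Seeger and Nickisch (2011) report that the EP algorithms they consider break down with Lanczos estimates, and they leave robustness to variance errors open.

**Leverage scores and relative smoothness.** Lewis weights can be found with few leverage score computations (Cohen and Peng, 2015; Fazel et al., 2022; Gribling et al., 2026), and our multiplicative update resembles those algorithms. In EP the losses are arbitrary, and the unknown mean couples all sites. We handle this with relative smoothness (Bauschke et al., 2017; Lu et al., 2018) and inexact oracles (Devolder et al., 2014). As in Léger's (2021) analysis of Sinkhorn's algorithm, our mirror map is the conjugate of a log-partition function.

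**Variance inequalities.** Our estimate for a single site combines the $L^2$ method (Cordero-Erausquin et al., 2004; Barthe and Klartag, 2020) with known properties of Stein kernels (Saumard, 2019; Fathi, 2019). One step refines, in dimension one, moment bounds of Klartag (2014) and Chen and Klartag (2026).

## 2 Contributions

We summarize our three results and compare them with earlier methods in Table 1.

**Leverage-Matched EP.** The leverage of a site is the fraction of its marginal precision that the site itself supplies. Our method, LM-EP, fixes the leverages, solves for the mean, and then updates the site precisions multiplicatively. For a suitable Lyapunov function we prove

$$
\Psi_k\le\Big(1-\frac1{5\beta}\Big)^k n\log(e\kappa)+4\beta n\eta,\qquad \beta=80\log\frac e\eta .
$$

The first term decays at a rate that does not depend on the model. The second is caused by a floor $\eta$ on the leverages, and it can be made negligible at logarithmic cost. So polylogarithmically many variance computations always suffice.

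**Curvature of a site.** We show that the curvature of any log-concave site in its log standard deviation is proportional to its leverage, up to a logarithm. The lower bound survives minimization over the mean, and its constant is sharp. This is why poor conditioning affects only the problem for the mean.

**Inexact variances.** Relative errors of size $\delta\le1/\beta$ in the variances, even adversarial ones, add only $8\beta^2\delta^2\min\{n,d\}$ to the bound. We also allow inexact solutions for the mean. This yields a total cost of $\tilde O(n^3)$ for Gaussian process classification with a bounded kernel.

**Table 1.** Guarantees for models with log-concave sites.

| Method | Global convergence proof | Guarantee with inexact variances | Variance computations |
|---|---|---|---|
| Sequential or parallel EP | ✗ | ✗ | no bound |
| Opper and Winther (2005) | ✓ ⁽¹⁾ | ✗ | no bound |
| Seeger and Nickisch (2011) ⁽²⁾ | ✓ ⁽¹⁾ | ✗ | no bound |
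| LM-EP ⁽²⁾ | ✓ | ✓ ⁽³⁾ | $O(\log\frac n\varepsilon\cdot\log\frac{n\log(e\kappa)}{\varepsilon})$ |

⁽¹⁾ To a stationary point, if the energy is bounded below. ⁽²⁾ Solves convex problems for the mean between variance computations. ⁽³⁾ For small relative errors. The large underestimates that the Lanczos method can produce are not covered.

## 3 Preliminaries

### 3.1 Log-concave sites

Let $I_i$ be the interior of $\{\ell_i<\infty\}$. The following assumption is in force throughout.

**Assumption 1.** Each $a_i$ is nonzero. Each $\ell_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and is not an affine function on $\mathbb R$. Some $x$ satisfies $a_i^\top x\in I_i$ for all $i$.

Affine losses can be absorbed into the prior, so excluding them loses nothing. We drop the index $i$ when discussing one site.

**Definition 1.** For $h\in\mathbb R$ and $\lambda>0$, the *tilted distribution* of a site is

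$$
p_{h,\lambda}(s)\propto\exp\big(-\ell(s)+hs-\lambda s^2/2\big).
$$

We denote its mean by $\mu$ and its standard deviation by $\sigma=e^w$. Its *leverage* is $t=1-\lambda\sigma^2$.

As is usual for EP, we treat computations with these one-dimensional distributions as exact.

### 3.2 EP fixed points

For site parameters $\tau,\nu\in\mathbb R^n$, the Gaussian approximation is $\mathcal N(m,\Sigma(\tau))$, where

$$
\Sigma(\tau)^{-1}=I+\sum_i\tau_ia_ia_i^\top\succ0,\qquad m=\Sigma(\tau)\sum_i\nu_ia_i .
$$

Put $v_i(\tau)=a_i^\top\Sigma(\tau)a_i$. A *variance computation* is one evaluation of the vector $v(\tau)$.

**Definition 2.** The pair $(\tau,\nu)$ is an *EP fixed point* if, for each $i$, the cavity parameters $\lambda_i=1/v_i-\tau_i$ and $h_i=a_i^\top m/v_i-\nu_i$ satisfy $\lambda_i>0$, and the corresponding tilted distribution has mean $a_i^\top m$ and variance $v_i$.

### 3.3 Curvature of a site

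The tilted distributions form a minimal exponential family. They are therefore smoothly parametrized by $(\mu,w)$ in an open subset of $\mathbb R^2$. With $H$ denoting differential entropy, define

$$
\Phi(\mu,w)=\mathbb E_{p_{h,\lambda}}[\ell]-H(p_{h,\lambda})+w .
$$

Let $Q(b,c)$ be the second derivative of $\Phi$ in the direction $(\sigma b,c)$.

**Theorem 1.** Every tilted distribution has $0<t<1$ and $\nabla\Phi=(h-\lambda\mu,\ t)$. Moreover,

$$
Q(b,c)\ge\frac t2c^2,\qquad Q(1,0)\ge t,\qquad Q(0,1)\le\min\Big\{8,\ 80\,t\log\frac et\Big\}.
$$

The constant $1/2$ is sharp. For the constraint $s\ge0$, with a fixed mean and $\lambda\to0$, we have $t\to1$ and $Q\to2b^2-2bc+c^2$.

A prescribed variance need not be attainable by a tilted distribution. A prescribed leverage always is.

**Lemma 1.** For each $\mu\in I$ and $t\in(0,1)$, exactly one tilted distribution has mean $\mu$ and leverage $t$. With $w$ its log standard deviation, define the *matched loss*

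$$
\phi(\mu,t)=\Phi(\mu,w)-tw .
$$

Then $\phi(\cdot,t)$ is convex, has derivative $h-\lambda\mu$, and tends to $+\infty$ at finite endpoints of $I$. If $\ell$ has an $L$-Lipschitz derivative on $\mathbb R$, then so does $\phi(\cdot,t)$, and $t/\sigma^2\le L$.

Finding this distribution takes two nested monotone scalar equations. We call this a *site solve*. For $t\in(0,1)^n$, define

$$
f_t(m)=\frac12\|m\|^2+\sum_i\phi_i(a_i^\top m,t_i). \tag{2}
$$

This is the MAP objective of (1) with modified losses. By Lemma 1 it inherits the usual bounds on the strong convexity and smoothness of that objective.

### 3.4 Leverage reformulation

Write $D_f(z,t)=f(z)-f(t)-\langle\nabla f(t),z-t\rangle$ for the Bregman divergence. Let

$$
\operatorname{ent}(t)=\sum_i(t_i\log t_i-t_i),\qquad \operatorname{kl}(z,t)=D_{\operatorname{ent}}(z,t)=\sum_i\Big(z_i\log\frac{z_i}{t_i}-z_i+t_i\Big).
$$

The Gaussian and the sites are represented by

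$$
g(y)=\log\det\Big(I+\sum_ie^{y_i}a_ia_i^\top\Big),\qquad S(r,t)=\max_m\{\langle r,m\rangle-f_t(m)\}.
$$

At $y=\log\tau$, the gradient of $g$ is the vector of leverage scores $\tau_iv_i(\tau)$. Let $g^*$ be the convex conjugate of $g$, and let $\mathcal T=\nabla g(\mathbb R^n)$.

**Lemma 2.** The function

$$
\mathcal F(t)=g^*(t)-\operatorname{ent}(t)+2S(0,t)
$$

is strictly convex on $\mathcal T$ and attains its minimum at a point $t_*\in\mathcal T$. There is exactly one EP fixed point. Its leverages are $t_*$, and its mean minimizes $f_{t_*}$.

We denote the Gaussian at the fixed point by $q_*=\mathcal N(m_*,\Sigma_*)$, its site precisions by $\tau_*$, and its marginal standard deviations by $\sigma_{*,i}$. The condition number is $\kappa=\lambda_{\max}(\Sigma_*^{-1})\ge1$.

## 4 Leverage-Matched Expectation Propagation

Each round computes the leverage scores of the current Gaussian and solves (2) with these leverages. Every site then proposes a new precision, and we move one fifth of the way towards it on the logarithmic scale. Without the clipping in line 4, this is mirror descent on $\mathcal F$ with mirror map $g^*$.

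> **Algorithm 1: Leverage-Matched Expectation Propagation (LM-EP)**
>
> 1. **Parameters:** floor $\eta\in(0,1/4]$, threshold $\theta>0$, last round $K$. Set $\tau_{0,i}=1/\|a_i\|^2$.
> 2. **For** $k=0,1,\dots,K$, perform lines 3–7.
> 3. Compute $v_k=v(\tau_k)$.
> 4. Let $\tilde t_{k,i}$ be the projection of $\tau_{k,i}v_{k,i}$ onto $[\eta,1-\eta]$.
> 5. Compute $m_k=\arg\min_m f_{\tilde t_k}(m)$.
> 6. Let $\sigma_{k,i}^2$ be the variance of the tilted distribution of site $i$ with mean $a_i^\top m_k$ and leverage $\tilde t_{k,i}$.
> 7. Set $\tau_{k+1,i}=\tau_{k,i}^{4/5}\,(\tilde t_{k,i}/\sigma_{k,i}^2)^{1/5}$.
> 8. **Output** $\hat q=\mathcal N(m_K,\Sigma(\hat\tau))$, where $\hat\tau_i=\tilde t_{K,i}/\sigma_{K,i}^2$ if $\tilde t_{K,i}\ge\theta$, and $\hat\tau_i=0$ otherwise.

**Theorem 2.** Suppose that Assumption 1 holds, and let $\beta=80\log(e/\eta)$. The iterates of Algorithm 1 satisfy

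$$
\Psi_k\le\Big(1-\frac1{5\beta}\Big)^k\Psi_0+4\beta n\eta,
$$

where the Lyapunov function is $\Psi_k=D_{g^*}(t_*,\nabla g(\log\tau_k))$, and $\Psi_0\le n\log(e\kappa)$.

The next statement converts this bound into a guarantee for the whole Gaussian.

**Corollary 1.** Let $\varepsilon\in(0,1/2]$, $\theta=\varepsilon/(100n)$ and $\eta=\theta^6$. Then $\mathrm{KL}(q_*\|\hat q)\le\varepsilon^2$ whenever

$$
K\ge5\beta\log\frac{4n\log(e\kappa)}{\theta^3}=O\Big(\log\frac n\varepsilon\cdot\log\frac{n\log(e\kappa)}{\varepsilon}\Big).
$$

## 5 Leverage-Matched Expectation Propagation with Inexact Variances

We now allow errors in both expensive steps. Line 3 may return any positive vector $v_k$, and line 5 any point $m_k$, such that

$$
\max_i\Big|\log\frac{v_{k,i}}{v_i(\tau_k)}\Big|\le\delta,\qquad \|\nabla f_{\tilde t_k}(m_k)\|\le\zeta . \tag{3}
$$

**Theorem 3.** Suppose that Assumption 1 and (3) hold, with $\delta\le1/\beta$. Put $\Delta=n\eta+2\beta\delta^2\min\{n,d\}$. Then

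$$
\Psi_k\le\Big(1-\frac1{5\beta}\Big)^k\Psi_0+4\beta\Delta+\beta\zeta^2 . \tag{4}
$$

Furthermore, the error $\mathcal E_k=\operatorname{kl}(t_*,\tilde t_k)+\zeta^2$ satisfies

$$
\mathcal E_k\le2\Big(1-\frac1{5\beta}\Big)^k\Psi_0+9\beta\Delta+3\beta\zeta^2, \tag{5}
$$

and it controls the means and variances:

$$
\|m_k-m_*\|^2+\frac12\sum_i\min\{\tilde t_{k,i},t_{*,i}\}\log^2\frac{\sigma_{k,i}}{\sigma_{*,i}}\le8\mathcal E_k . \tag{6}
$$

For a fixed accuracy per dimension, we can therefore avoid matrix inversion entirely.

**Corollary 2.** Take the parameters of Corollary 1 and $\zeta\le\theta^4$. In each round, estimate the variances from $O(\beta^2\varepsilon^{-2}\log(nK/\alpha))$ independent samples of $\mathcal N(0,\Sigma(\tau_k))$, each of which costs one linear system. Then $\mathcal E_K\le19\varepsilon^2\min\{n,d\}$ with probability at least $1-\alpha$.

For smooth losses we can also bound the total work.

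**Corollary 3.** Consider zero-mean Gaussian process classification on $n$ points, with the probit or logistic likelihood and a kernel bounded by a constant. LM-EP attains $\mathrm{KL}(q_*\|\hat q)\le\varepsilon^2$ using

$$
O\Big(n^3\log^2\frac n\varepsilon+n^{5/2}\log^3\frac n\varepsilon\Big)
$$

arithmetic operations and $O(n^{3/2}\log^3\frac n\varepsilon)$ site solves.

## 6 Conclusion

We showed that the EP approximation of any model with a Gaussian prior and log-concave scalar sites can be computed from polylogarithmically many variance computations and MAP-type problems. The same algorithm tolerates small relative errors in the variances. Our results concern this new iteration, and they do not imply that ordinary sequential or parallel EP converges. For nonsmooth losses we bound the number of convex problems but not the cost of solving them. Natural next steps are degenerate Gaussian factors, multivariate sites such as the softmax likelihood, and an empirical study.

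# Supplementary materials

## A Basic Facts

**Proposition 1.** If $\nabla^2f_1\preceq\nabla^2f_2$ on an open convex set, then $D_{f_1}\le D_{f_2}$ there. For any differentiable $f$,

$$
\langle\nabla f(t)-\nabla f(t'),\,t'-z\rangle=D_f(z,t)-D_f(z,t')-D_f(t',t).
$$

**Proposition 2.** For scalars $z,t>0$ and $c\in\mathbb R$,

$$
(\sqrt z-\sqrt t)^2\le\operatorname{kl}(z,t),\qquad cz\le\operatorname{kl}(z,t)+t(e^c-1).
$$

**Proposition 3.** Let $s$ have a log-concave density $e^{-V}$ with mean $0$ and variance $1$, and write $M_j=\mathbb Es^j$.

1. The density is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $\mathbb E|s|\ge1/4$ and $\mathbb Es_+=\mathbb Es_-\ge1/8$.
2. As for every unimodal law, $M_3^2-(M_4-3)\le186/125$ (Klaassen et al., 2000).
3. Suppose that $V-\lambda s^2/2$ is convex. Adding an independent $\mathcal N(0,\gamma)$ variable gives a smooth density $e^{-V_\gamma}$ with $\lambda/(1+\gamma\lambda)\le V_\gamma''\le1/\gamma$. The lower bound is the preservation of strong log-concavity under convolution (Saumard and Wellner, 2014). The upper bound holds for every Gaussian convolution.

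## B General lemmas

### B.1 Proof of Theorem 1

*Derivatives.* As a function of $(\mathbb Es,\mathbb Es^2/2)$, the quantity $\mathbb E\ell-H$ is the Legendre transform of the log-partition function. Its gradient is $(h,-\lambda)$. Its Hessian is $C^{-1}$, where $C$ is the covariance matrix of $(s,s^2/2)$. Substituting $\mathbb Es^2=\mu^2+e^{2w}$ gives $\nabla\Phi=(h-\lambda\mu,t)$.

Both $t$ and $Q$ are unchanged when $s$ is translated and rescaled. We may thus assume $\mu=0$ and $\sigma=1$, so that $t=1-\lambda<1$. By the chain rule, the matrix of $Q$ is

$$
C^{-1}-\begin{pmatrix}\lambda&0\\0&2\lambda\end{pmatrix},\qquad C=\begin{pmatrix}1&M_3/2\\M_3/2&(M_4-1)/4\end{pmatrix}. \tag{7}
$$

Since $(C^{-1})_{11}\ge1/C_{11}=1$, we have $Q(1,0)\ge t$.

*The Stein kernel.* Let $p=e^{-V}$ be the tilted density, and define $\rho(s)=p(s)^{-1}\int_s^\infty xp(x)\,dx\ge0$ on $I$. Fubini's theorem gives

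$$
\mathbb E[s\psi(s)]=\mathbb E[\rho\psi'] \tag{8}
$$

whenever $\psi'$ has at most exponential growth. In particular, $\mathbb E\rho=1$.

Write $p=e^{-\lambda s^2/2}F$. Here $F$ is log-concave, and it is not constant because $\ell$ is not affine. The function

$$
R(s)=p(s)-\lambda\int_s^\infty xp(x)\,dx
$$

vanishes at $\pm\infty$ and satisfies $dR=e^{-\lambda s^2/2}dF$. So it is first nondecreasing, then nonincreasing, and not constant. Hence $R\ge0$ and $t=\int R>0$. We also obtain $\rho\le1/\lambda$.

*Lower bound.* Note that $2\lambda+t/2=(1+3\lambda)/2$. By (7), it suffices to prove that $P(s)=bs+c(s^2-1)/2$ satisfies

$$
\mathbb EP^2\le\frac{b^2}\lambda+\frac{2c^2}{1+3\lambda}. \tag{9}
$$

This inequality involves only $\lambda$ and four moments. By Proposition 3(3), rescaling and passage to the limit, we may assume that $V$ is smooth, with $V''$ bounded and at least $\lambda$.

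Put $u(s)=p(s)^{-1}\int_s^\infty Pp$. Then $P=V'u-u'$. Strong log-concavity and $\mathbb EP=0$ imply that $u$ grows at most polynomially, and hence so do $u'$ and $u''$. This justifies the integrations by parts below. Differentiating gives $P'=V''u+V'u'-u''$, and therefore

$$
\mathbb E[P'\psi]=\mathbb E[V''u\psi]+\mathbb E[u'\psi']. \tag{10}
$$

First take $P=s$, so that $u=\rho$, and choose $\psi=\rho^2$. With $\omega=\mathbb E\rho^2\ge1$, we get

$$
\omega\ge\lambda\,\mathbb E\rho^3+2\,\mathbb E[\rho\rho'^2].
$$

Cauchy–Schwarz gives $\mathbb E\rho^3\ge\omega^2\ge\omega$. For an independent copy $\bar s$ of $s$, Cauchy–Schwarz and (8) also give

$$
\omega-1=\tfrac12\mathbb E(\rho(s)-\rho(\bar s))^2\le\tfrac12\mathbb E\Big[(s-\bar s)\int_{\bar s}^s\rho'^2\Big]=\mathbb E[\rho\rho'^2].
$$

Thus $\omega\ge\lambda\omega+2(\omega-1)$, which means $\omega\le2/(1+\lambda)$.

Now take a general $P$, and put $X=\mathbb Eu$ and $Y=\mathbb E[su]$. Integration by parts gives $\mathbb EP^2=\mathbb E[P'u]=bX+cY$. We have $\mathbb Eu^2\ge X^2+Y^2$, since $1$ and $s$ are orthonormal. By (8), we also have $Y^2\le\omega\,\mathbb Eu'^2$. So (10) with $\psi=u$ yields

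$$
\mathbb EP^2\ge\lambda(X^2+Y^2)+\frac{Y^2}\omega\ge\lambda X^2+\frac{1+3\lambda}2Y^2 .
$$

Applying Cauchy–Schwarz to $bX+cY$ now proves (9).

*Upper bound.* We return to the original, unsmoothed density. Let $D=M_4-1-M_3^2$. By (7), $Q(0,1)=4/D-2\lambda$. Proposition 3(2) gives $D\ge64/125$, so $Q(0,1)\le8$.

Put $\bar t=t\log(e/t)$. If $\bar t\ge1/10$, then $8\le80\bar t$ and we are done. Otherwise $t\le1/40$. Define $\chi=1-\lambda\rho\in[0,1]$ and $\xi=\mathbb E[\chi s^2]$, and note that $\mathbb E\chi=t$.

From (8) and $\rho\le1/\lambda$ we get $\mathbb Ee^{cs}\le e^{c^2/(2\lambda)}$ for all $c$. Averaging over $c\sim\mathcal N(0,\lambda/2)$ gives $\mathbb Ee^{\lambda s^2/4}\le\sqrt2$. Jensen's inequality for the density $\chi p/t$ then gives

$$
\xi\le\frac{4t}\lambda\log\frac{\sqrt2}t\le4.11\,\bar t .
$$

Using (8) once more,

$$
M_4=\frac{3(1-\xi)}\lambda\ge3-3\xi,\qquad M_3^2=\frac{4(\mathbb E[\chi s])^2}{\lambda^2}\le\frac{4t\xi}{\lambda^2}\le0.11\,\xi .
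$$

Hence $D\ge2-13\bar t\ge0.7$, and $Q(0,1)\le26\bar t/0.7+2t\le40\bar t$. ∎

### B.2 Proof of Lemma 1

Fix $\mu\in I$. For each $\lambda>0$, the mean is an increasing function of $h$ with range $I$, so one value of $h$ gives mean $\mu$. Along the resulting curve, $-d\lambda=(C^{-1})_{22}\,d(\sigma^2/2)$, so $\sigma$ decreases strictly in $\lambda$. By Theorem 1, $t=\partial_w\Phi$ increases strictly in $w$. It remains to find the limits of $t$.

Subtracting a supporting line, we may assume $\ell\ge\ell(\mu)=0$. By the Gibbs variational principle, the tilted density minimizes

$$
\mathbb E_q\ell-H(q)+\tfrac\lambda2\operatorname{Var}(q)
$$

over densities $q$ with mean $\mu$. Recall also that $H\le\frac12\log(2\pi e\sigma^2)$.

As $\lambda\to\infty$, compare with $\mathcal N(\mu,1/\lambda)$ conditioned on $|s-\mu|\le\lambda^{-1/4}$. Since $\ell$ is continuous at $\mu$, this gives $\lambda\sigma^2-\log(\lambda\sigma^2)\le1+o(1)$. Hence $t\to0$.

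For $\lambda\le1$, comparison with a fixed uniform density shows that $\mathbb E\ell-\log\sigma$ is bounded above. Since $\ell$ is not affine, it grows at least linearly on one side of $\mu$. Proposition 3(1) then gives $\mathbb E\ell\ge c\sigma-c'$ with $c>0$. So $\sigma$ is bounded, and $t\to1$ as $\lambda\to0$. This proves existence and uniqueness.

The implicit function theorem gives

$$
\partial_\mu\phi=h-\lambda\mu,\qquad \partial_\mu^2\phi=\sigma^{-2}\min_cQ(1,c)\ge0 .
$$

For the original loss, Jensen's inequality gives $\phi\ge\ell(\mu)-\frac12\log(2\pi e)-t\log\sigma$. By Proposition 3(1), $\sigma$ is at most $8$ times the distance from $\mu$ to any finite endpoint of $I$. Since $\ell$ is bounded below near that endpoint, $\phi\to+\infty$ there.

Finally, let $\ell'$ be $L$-Lipschitz, and standardize the tilted density $e^{-V}$ as in B.1. The covariance of $V'$ with $(s,s^2/2)$ is $(1,0)$. Projecting $V'$ onto these two statistics gives

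$$
(C^{-1})_{11}\le\mathbb EV'^2=\mathbb EV''\le1-t+L\sigma^2 ,
$$

where $\sigma$ is the standard deviation before standardization. Thus $t\le Q(1,0)\le L\sigma^2$, which proves both remaining claims. ∎

### B.3 The site part

Let $W(m,w)=\frac12\|m\|^2+\sum_i\Phi_i(a_i^\top m,w_i)$. By Theorem 1, its Hessian form satisfies

$$
\mathcal Q(\dot m,\dot w)=\|\dot m\|^2+\sum_iQ_i\Big(\frac{a_i^\top\dot m}{\sigma_i},\dot w_i\Big)\ge\|\dot m\|^2+\frac12\sum_it_i\dot w_i^2 . \tag{11}
$$

**Lemma 3.** The function $S$ is smooth on $\mathbb R^d\times(0,1)^n$, and $\nabla S$ is the inverse map of $\nabla W$. Its Hessian form satisfies

$$
\sum_i\frac{\dot t_i^2}{80\,t_i\log(e/t_i)}\le\nabla^2S[\dot r,\dot t]\le\|\dot r\|^2+2\sum_i\frac{\dot t_i^2}{t_i}. \tag{12}
$$

Consequently, for $z\in(0,1)^n$, $t\in[\eta,1)^n$ and any $r$,

$$
\frac{\operatorname{kl}(z,t)-n\eta}\beta\le D_S\big((0,z),(r,t)\big)\le2\operatorname{kl}(z,t)+\frac12\|r\|^2 . \tag{13}
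$$

*Proof.* By Lemma 1, $f_t$ is $1$-strongly convex and tends to $+\infty$ at the boundary of its nonempty open domain. So $\nabla f_t(m)=r$ has exactly one solution. Equivalently, $\nabla W(m,w)=(r,t)$ has exactly one solution.

By (11), $\nabla W$ is therefore a diffeomorphism onto $\mathbb R^d\times(0,1)^n$. Since $S=\langle r,m\rangle+\langle t,w\rangle-W(m,w)$, we get $\nabla S=(m,w)$ and $\nabla^2S=(\nabla^2W)^{-1}$. Thus

$$
\nabla^2S[\dot r,\dot t]=\max_{\dot m,\dot w}\big\{2\langle\dot r,\dot m\rangle+2\langle\dot t,\dot w\rangle-\mathcal Q(\dot m,\dot w)\big\}.
$$

The upper bound in (12) follows from (11). The lower bound follows by taking $\dot m=0$ and using the bound on $Q_i(0,1)$.

Proposition 1 now gives the upper bound in (13). It also shows that the divergence is at least

$$
\sum_i\int_{t_i}^{z_i}\frac{z_i-u}{80\,u\log(e/u)}\,du .
$$

Compare this with $\operatorname{kl}(z_i,t_i)=\int_{t_i}^{z_i}(z_i-u)\,du/u$. For $u\ge\eta$ we have $80\log(e/u)\le\beta$. The range $u<\eta$ occurs only if $z_i<\eta$, and then it contributes at most $\eta$ to $\operatorname{kl}(z_i,t_i)$. ∎

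### B.4 The Gaussian part

**Lemma 4.** The set $\mathcal T\subset(0,1)^n$ is open and convex, and $\nabla g$ is a diffeomorphism onto it. On $\mathcal T$, the function $g^*-\operatorname{ent}$ is convex, $\operatorname{kl}\le D_{g^*}$, and $\sum_it_i\le\min\{n,d\}$.

*Proof.* Let $A$ have rows $a_i^\top$. Expanding the determinant in principal minors gives

$$
g(y)=\log\sum_{J\subseteq[n]}\det\big((AA^\top)_{JJ}\big)\,e^{\sum_{i\in J}y_i}.
$$

This is the log-partition function of an exponential family on $\{0,1\}^n$. The family is minimal, because the empty set and all singletons have positive weight. Hence $\nabla^2g\succ0$, and $\nabla g$ maps onto the interior of the convex hull of the support (Wainwright and Jordan, 2008, Theorem 3.3).

With $t=\nabla g(y)$ and $\Pi_{ij}=\sqrt{\tau_i\tau_j}\,a_i^\top\Sigma a_j$, differentiation gives

$$
\nabla^2g=\operatorname{diag}(t)-\Pi\circ\Pi\preceq\operatorname{diag}(t),
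$$

by the Schur product theorem. So $\nabla^2g^*\succeq\operatorname{diag}(1/t)=\nabla^2\operatorname{ent}$. Finally, $\sum_it_i=\operatorname{tr}(I-\Sigma)\le d$. ∎

### B.5 Proof of Lemma 2

Strict convexity follows from Lemmas 3 and 4. Consider a segment from a point of $\mathcal T$ to a boundary point $z$. We claim that the derivative of $\mathcal F$ along it tends to $+\infty$.

If some $z_i=0$, the lower bound in (12) has a divergent integral along the segment. Since $g^*-\operatorname{ent}$ is convex, the claim follows. Otherwise the derivative of $\operatorname{ent}$ is bounded and that of $S$ is nondecreasing. The derivative of $g^*$ tends to $+\infty$, because $g^*$ is of Legendre type (Rockafellar, 1970, Theorem 26.5 and Lemma 26.2).

The lower semicontinuous extension of $\mathcal F$ attains its minimum on the compact closure of $\mathcal T$. Its boundary values are limits along such segments, so the minimizer lies in $\mathcal T$.

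For $t=\nabla g(\log\tau)$ and $(m,w)=\nabla S(0,t)$, we have

$$
\partial_i\mathcal F(t)=\log\tau_i-\log t_i+2w_i=\log\frac{\sigma_i^2}{v_i(\tau)} .
$$

At an EP fixed point, the tilted leverages are $t_i=\tau_iv_i$, so $\tau_i>0$ by Theorem 1. Also $h_i-\lambda_i\mu_i=\tau_i\mu_i-\nu_i$. Hence $\nabla f_t(m)=\Sigma^{-1}m-\sum_i\nu_ia_i=0$. Since $\sigma_i^2=v_i$, the point $t$ is critical for $\mathcal F$.

Conversely, a critical point determines $\tau$, $m$ and the tilted parameters $(h_i,\lambda_i)$. Setting $\nu_i=(\tau_i+\lambda_i)\mu_i-h_i$ and reversing these identities gives a fixed point. So fixed points correspond bijectively to critical points, of which there is exactly one. ∎

## C Analysis of Algorithm 1

Theorem 2 is the case $\delta=\zeta=0$ of Theorem 3, together with the bound on $\Psi_0$. We work under (3) throughout.

### C.1 Errors in the leverages

**Lemma 5.** Let $t=\nabla g(\log\tau_k)$ and $\tilde t=\tilde t_k$. For every $z\in\mathcal T$,

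$$
\operatorname{kl}(z,\tilde t)\le\Big(1+\frac1\beta\Big)D_{g^*}(z,t)+\Delta .
$$

*Proof.* Before clipping, coordinate $i$ equals $t_ie^{c}$ with $|c|\le\delta$. Apply Proposition 2 with $-\beta c$ in place of $c$, and use $e^x-1\le x+x^2$ for $|x|\le1$. This gives

$$
\operatorname{kl}(z_i,t_ie^c)-\operatorname{kl}(z_i,t_i)=-cz_i+t_i(e^c-1)\le\frac1\beta\operatorname{kl}(z_i,t_i)+2\beta\delta^2t_i .
$$

The derivative of $u\mapsto\operatorname{kl}(z_i,u)$ is $1-z_i/u$. It is at most $1$ everywhere, at least $-1$ on $[1/2,1]$, and nonnegative for $u\ge1$. So clipping adds at most $\eta$. Sum over $i$ and use Lemma 4. ∎

### C.2 Proof of Theorems 2 and 3

Fix a round and drop its index. Write $y=\log\tau$, $t=\nabla g(y)$, $r=\nabla f_{\tilde t}(m)$ and $w=\log\sigma$. Then $(m,w)=\nabla S(r,\tilde t)$. Line 7 reads

$$
y^+=y-\tfrac15G,\qquad G=y-\log\tilde t+2w .
$$

Let $t^+=\nabla g(y^+)$. Expand $g^*$ at $t$, $\operatorname{ent}$ at $\tilde t$, and $S$ at $(r,\tilde t)$. This gives $\mathcal F(z)=\text{const}+\langle G,z\rangle+\mathcal R(z)$, where

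$$
\mathcal R(z)=D_{g^*}(z,t)-\operatorname{kl}(z,\tilde t)+2D_S\big((0,z),(r,\tilde t)\big).
$$

By (13) and Lemma 5,

$$
\mathcal R(z)\le D_{g^*}(z,t)+3\operatorname{kl}(z,\tilde t)+\zeta^2\le5D_{g^*}(z,t)+3\Delta+\zeta^2 .
$$

In the other direction, using $n\eta\le\Delta$,

$$
\mathcal R(z)\ge D_{g^*}(z,t)-\Big(1-\frac2\beta\Big)\operatorname{kl}(z,\tilde t)-\frac{2n\eta}\beta\ge\frac1\beta D_{g^*}(z,t)-\Delta .
$$

Proposition 1 gives $\langle G,t^+-t_*\rangle=5\big(\Psi-\Psi^+-D_{g^*}(t^+,t)\big)$. Using the upper bound at $t^+$ and the lower bound at $t_*$, we obtain

$$
0\le\mathcal F(t^+)-\mathcal F(t_*)\le5(\Psi-\Psi^+)-\frac\Psi\beta+4\Delta+\zeta^2 .
$$

Hence $\Psi^+\le(1-\frac1{5\beta})\Psi+\frac15(4\Delta+\zeta^2)$. Iterating proves (4). Lemma 5 with $z=t_*$ then gives (5).

For the initial value, Fenchel's equality gives

$$
\Psi_0=g(y_0)-g(y_*)+\sum_it_{*,i}\log\big(\tau_{*,i}\|a_i\|^2\big).
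$$

Here $g(y_0)\le\sum_i\tau_{0,i}\|a_i\|^2=n$, $g(y_*)\ge0$ and $\tau_{*,i}\|a_i\|^2\le\kappa$. Thus $\Psi_0\le n\log(e\kappa)$.

To prove (6), join $(0,t_*)$ to $(r,\tilde t)$ by the path

$$
r(u)=ur,\qquad \sqrt{t_i(u)}=(1-u)\sqrt{t_{*,i}}+u\sqrt{\tilde t_i},\qquad u\in[0,1].
$$

Put $(m(u),w(u))=\nabla S(r(u),t(u))$. By Lemma 3 and Proposition 2, along this path

$$
\mathcal Q(\dot m,\dot w)=\nabla^2S[\dot r,\dot t]\le\zeta^2+8\sum_i\Big(\sqrt{\tilde t_i}-\sqrt{t_{*,i}}\Big)^2\le8\mathcal E_k . \tag{14}
$$

Now use (11), the bound $t_i(u)\ge\min\{\tilde t_i,t_{*,i}\}$, and Jensen's inequality. ∎

### C.3 Proof of Corollary 1

We prove the claim for all $\delta,\zeta\le\theta^4$. Since $n\theta\le1/100$ and $\beta\le23/\theta$, we have $\delta\le1/\beta$ and $9\beta\Delta+3\beta\zeta^2\le\theta^3/2$. The choice of $K$ and (5) then give $\mathcal E_K\le\theta^3$. In particular,

$$
\Big|\sqrt{\tilde t_i}-\sqrt{t_{*,i}}\Big|\le\theta^{3/2}\quad\text{for all }i .
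$$

Call site $i$ heavy if $\tilde t_i\ge\theta$, and light otherwise. A light site has $t_{*,i}\le2\theta$. For a heavy site, the path in C.2 satisfies $t_i(u)\ge\theta/2$ and $t_{*,i}\le1.03\,t_i(u)$. By (11) and (14), it also satisfies $\dot w_i^2\le32\theta^2$, so $|w_i(u)-w_i(0)|\le6\theta$.

*Covariance.* For a heavy site,

$$
|\hat\tau_i-\tau_{*,i}|\,\sigma_{*,i}^2=\big|\tilde t_ie^{-2(w_i(1)-w_i(0))}-t_{*,i}\big|\le e^{12\theta}-1+2\theta^{3/2}\le14\theta .
$$

For a light site, the same quantity equals $t_{*,i}\le2\theta$. Hence the matrix $M=\Sigma_*^{1/2}\Sigma(\hat\tau)^{-1}\Sigma_*^{1/2}-I$ has trace norm at most $14n\theta=0.14\,\varepsilon$.

*Mean.* For a heavy site, put $b=e^{-w_i(u)}a_i^\top\dot m$. Theorem 1 and (14) give

$$
t_i(u)b^2\le Q_i(b,0)\le2Q_i(b,\dot w_i)+2Q_i(0,\dot w_i)\le16\theta^3+512\theta^2 .
$$

Therefore $\tau_{*,i}(a_i^\top\dot m)^2\le1.03\,e^{12\theta}\cdot513\,\theta^2\le600\theta^2$. Integrating gives the same bound with $z=m_K-m_*$ in place of $\dot m$.

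Let $Z=z^\top\Sigma_*^{-1}z$. For a light site, Cauchy–Schwarz gives $\tau_{*,i}(a_i^\top z)^2\le t_{*,i}Z\le2\theta Z$. Together with (6), we get

$$
Z=\|z\|^2+\sum_i\tau_{*,i}(a_i^\top z)^2\le8\theta^3+600n\theta^2+2n\theta Z .
$$

So $Z\le\varepsilon^2/16$. Finally, since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,

$$
2\,\mathrm{KL}(q_*\|\hat q)=\operatorname{tr}M-\log\det(I+M)+z^\top\Sigma(\hat\tau)^{-1}z\le\|M\|_F^2+1.14\,Z\le\varepsilon^2 . \qquad ∎
$$

### C.4 Proof of Corollary 2

Let $\xi_0\in\mathbb R^d$ and $\xi_1,\dots,\xi_n\in\mathbb R$ be independent standard Gaussians. Then $\Sigma(\tau)(\xi_0+\sum_i\sqrt{\tau_i}\,\xi_ia_i)$ has law $\mathcal N(0,\Sigma(\tau))$, and computing it takes one linear system.

Estimate $v_i$ by averaging $(a_i^\top x)^2$ over fresh samples $x$. The chi-square tail bound and a union bound over sites and rounds give (3) with $\delta=\varepsilon/\beta$, with probability at least $1-\alpha$. In (5), the term involving $\delta$ equals $18\varepsilon^2\min\{n,d\}$. The other terms sum to at most $\theta^3\le\varepsilon^2$, as in C.3. ∎

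### C.5 Proof of Corollary 3

Factor the kernel matrix as $AA^\top$, and discard sites with $a_i=0$. Then $d\le n$ and $\|A\|^2=O(n)$. Both losses have $1$-Lipschitz derivatives. By Lemma 1, $\kappa$ and the condition number of every $f_t$ are at most $1+\|A\|^2=O(n)$. So $K=O(\log^2(n/\varepsilon))$ rounds suffice.

At $\mu=0$, integration by parts gives $|\partial_\mu\phi|=|\mathbb E\ell'|\le|\ell'(0)|+\sigma$. By B.2, this $\sigma$ is bounded by a constant that depends only on the loss. Hence $\|\nabla f_t(0)\|=O(n)$ uniformly in $t$.

Accelerated gradient descent from $0$ (Nesterov, 2004) therefore reaches gradient norm $\zeta=\theta^4$ in $O(\sqrt n\log(n/\varepsilon))$ steps. Each step takes $O(n^2)$ operations and $n$ site solves, and each variance computation takes $O(n^3)$ operations. The accuracy follows from C.3. ∎
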